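# Distance from Initialization in Wide Networks: The Role of the Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Is it gradient descent that keeps a wide network near its random initialization, or is it the ReLU? Nagarajan and Kolter observed that Xavier-initialized ReLU networks travel a distance that hardly depends on the width $H$. We prove that this fails for smooth activations. On an explicit family of regression problems, gradient flow moves a two-layer tanh network a distance proportional to $\log H$. For arctan the distance is of order $(H/\log^2H)^{1/3}$, and other sigmoids give every exponent between $0$ and $1/2$. We find the limiting distribution of the distance, which is decided by just two units of the initialization. On the six-point problems in the family, we also prove that training reaches zero loss at this distance, although exact solutions lie within a bounded one. For the logistic loss, we prove a polylogarithmic lower bound at every depth, which also covers smoothed ReLUs such as GELU.

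## 1 Introduction

Nagarajan and Kolter (2019) proposed that the capacity of a network be measured relative to its own random initialization. Their evidence was that SGD moves a ReLU network an $\ell_2$ distance that stays flat or falls as the width grows, apart from a slight logarithmic rise in some of the widest networks. They asked whether this distance can be bounded independently of the width.

Their account credits the training algorithm, and their bounds on outputs, gradients and spectral norms apply to tanh as well as to the ReLU. Xavier initialization was in fact designed for tanh-like units (Glorot and Bengio, 2010). It is therefore natural to ask: *does the width-independence of the distance survive a change of activation?*

We show that it does not. After formulating the question (Section 3), we determine how the distance grows with the width for two-layer sigmoidal networks on a family of regression problems (Section 4). We then give a lower bound for classification at every depth (Section 5). Finally, we show that the growth is not forced by the data, and that it is visible in the learned function (Section 6). Our results concern gradient flow on a fixed dataset. They do not settle the ReLU case.

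## 2 Notations

We consider networks with $d$ layers, $H$ units in each hidden layer, one output and activation $\phi$. Following Nagarajan and Kolter, *Xavier initialization* means that all weights are independent $\mathcal N(0,1/H)$ variables and all biases are zero. All parameters $\theta$ are trained by gradient flow, $\dot\theta=-\nabla L(\theta)$. The distance from initialization is the Euclidean norm $\|\theta(t)-\theta(0)\|$.

The dataset is fixed and $H\to\infty$. "With high probability" means with probability tending to one, and $\Rightarrow$ denotes convergence in distribution. Besides tanh, we use the sigmoids
$$\phi_\gamma(u)=\int_0^u(1+v^2)^{-\gamma/2}\,dv,\qquad \gamma>1.$$
Thus $\phi_2=\arctan$ and $\phi_3(u)=u/\sqrt{1+u^2}$.

## 3 Problem Formulation

**Definition 3.1.** For $\Lambda>0$, let $r_H(\Lambda)$ be the distance from initialization at the first time that $L\le\Lambda$. If the flow converges to a point of zero loss, let $r_H(0)$ be the distance of that point from initialization. The distance is **width-independent** if it is bounded in probability as $H\to\infty$.

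There are reasons to expect width-independence for smooth activations. In the kernel regime it is a theorem, and the path is nearly as short as possible (Oymak and Soltanolkotabi, 2019; Chizat et al., 2019). Xavier initialization with fixed input dimension lies outside that regime (Luo et al., 2021; see Chen et al., 2023, for the early dynamics with smooth activations). But its pre-activations have size $H^{-1/2}$, so a smooth network starts out almost linear, and wide linear networks have a well-behaved limit (Chizat et al., 2024).

This near-linearity turns out to cause the growth, through two known effects. First, tiny units race to become large, and the best-initialized one wins (Ge et al., 2021; Ren et al., 2025; Kunin et al., 2025). Second, a network of fixed width can drift to infinity when its best fit is not attained (Gallon et al., 2022; Josz and Li, 2023). A wide network combines them: its first large unit drifts for as long as the second takes to arrive, and the wait grows with $H$.

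A recent preprint (arXiv:2612.44103) studies a different finite-width effect of tanh saturation, in mean-field scaling and from specially placed initial weights. We know of no earlier result in which training from Xavier initialization fits a fixed dataset at a distance that diverges with the width.

## 4 Distance traveled by two-layer sigmoidal networks

Take $d=2$ and scalar inputs. Given $m\ge3$, inputs $0<x_1<\dots<x_m$ and labels $y_i$, we train on the $2m$ points $\pm(x_i,y_i)$. The loss is a quarter of the sum of squared errors; other normalizations only rescale time. For odd $\phi$ the biases receive zero gradient by symmetry, so
$$f(x)=\sum_{j=1}^Ha_j\phi(w_jx),\qquad L=\frac12\sum_{i=1}^m\big(y_i-f(x_i)\big)^2 .$$

Call the dataset **convex** if the points $(x_i,y_i)$ lie on the graph of a convex function but not on a line, and $y_i/x_i$ is non-increasing in $i$. Examples are $y_i=e^{-x_i}$ and $y=(1,0,\dots,0)$, with any inputs. The family has non-empty interior in the space of pairs $(x,y)$. Let $L_{\rm aff}>0$ be the loss of the best affine fit to the $m$ points $(x_i,y_i)$. Any run that fits the data must pass below this level.

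**Theorem 4.1.** *Fix a convex dataset and let $\phi$ be $\tanh$ or $\phi_\gamma$. There are $c_1,c_2,\eta>0$ such that the following holds for each $\Lambda\in[L_{\rm aff}-\eta,\,L_{\rm aff})$. With high probability the loss reaches $\Lambda$, at time $(c_1+o(1))H/\log H$. Moreover, with $E$ an exponential random variable of mean one,*
$$2x_1\,r_H(\Lambda)-\log H+2\log\log H\ \Rightarrow\ \log(c_2E)\qquad\text{for }\phi=\tanh,$$
$$r_H(\Lambda)\Big/\Big(\frac{H}{\log^2H}\Big)^{\frac1{1+\gamma}}\ \Rightarrow\ (c_2E)^{\frac1{1+\gamma}}\qquad\text{for }\phi=\phi_\gamma .$$

One might suspect that the weights return later, or that training never succeeds. For $m=3$ we rule out both.

**Theorem 4.2.** *If also $m=3$, then with high probability the flow converges to a network of zero loss, and the limit laws of Theorem 4.1 hold for every $\Lambda\in[0,L_{\rm aff})$.*

For example, let $x=(1,2,3)$ and $y=(1,0,0)$. The initial loss tends to $1/2$ and $L_{\rm aff}=1/12$. We may stop at $10\%$ or $1\%$ of the initial loss, as in the experiments of Nagarajan and Kolter, or train to convergence. In each case a tanh network ends at distance $(\frac12+o(1))\log H$.

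Letting $\gamma\downarrow1$ brings the exponent as close to $1/2$ as we like. This is the most that the training time allows, since any gradient flow satisfies $\|\theta(t)-\theta(0)\|\le\sqrt{tL(0)}$. Note also that for $\phi_\gamma$ the distance does not concentrate: however wide the network, two seeds give distances that differ by a random factor.

**Proof outline.** The network first learns the best linear fit. A unit $(a,w)$ then grows according to its score $p=3aw+\sqrt3w^2$, which obeys $\dot p\propto p^2$ to leading order. The unit with the top score becomes large at a time of order $H/\log H$. It would fit best as a step function, so its input weight drifts toward infinity. This reverses the sign of the force on the small units. The runner-up then grows with the opposite sign and ends the drift. Its delay is proportional to $EH/\log^2H$, where $E$ is the normalized gap between the two top initial scores. The proofs are in Appendix B.1.

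## 5 Distance traveled by deep networks

The main experiment of Nagarajan and Kolter trains a deep classifier until it attains a fixed margin. Here the drift can occur while the network is still linear, because logistic regression may have no minimizer even on non-separable data (Albert and Anderson, 1984; Ji and Telgarsky, 2019).

Call a dataset in $\mathbb R^n\times\{\pm1\}$ **partly separable** if no affine function classifies every point with positive margin, but some affine $h$ has $y_ih(x_i)\ge0$ for all $i$, strictly for at least one $i$. For instance, a non-separable dataset is partly separable if some non-negative feature occurs in only one class.

**Theorem 5.1.** *Let $d\ge2$. Suppose that $\phi(0)=0\ne\phi'(0)$ and that $\phi'$ is bounded and Lipschitz. Train with the mean logistic loss on a partly separable dataset with equally many points of each label. There is $c_d>0$ such that, with high probability, the flow reaches distance $(\log H)^{c_d}$ from its initialization, and at every earlier time some training point has margin at most $H^{-1/3}$.*

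The theorem covers tanh, GELU, SiLU and softplus shifted to vanish at zero, however closely the softplus approximates the ReLU. It does not assert that a given margin is eventually reached. It shows that a run which reaches that margin on all points cannot stay in a width-independent ball. The proof is in Appendix B.2.

## 6 Why the growth is not an artifact

A large distance would be unsurprising if no solution were closer. It would be harmless if the learned function could be rewritten with small weights. Neither is the case.

**Proposition 6.1.** *In the setting of Theorem 4.2, there are $c,C>0$ such that, with high probability:*

1. *some network of zero loss lies within distance $C$ of the initialization;*
2. *the function learned by gradient flow has slope $f'(0)\ge c\,r_H(0)$.*

Thus gradient flow overshoots the nearest solution by an unbounded factor. Further, every network with 1-Lipschitz activations that computes the learned function has a product of spectral norms of at least $c\,r_H(0)$. Nagarajan and Kolter noted that width-independent spectral norms are a weaker property than width-independent distance. Here even the weaker property fails.

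## 7 Conclusion

Width-independence of the distance from initialization does not follow from gradient flow and Xavier initialization alone. A smooth activation looks linear at the scale of the initialization, whereas the ReLU looks the same at every scale. A general bound for ReLU networks must use more than the Lipschitz property.

Several questions remain. Does a sharp law like Theorem 4.1 hold at greater depth? How does the noise of SGD change the wait? And does the slight rise seen in very wide ReLU networks also come from a width-dependent delay?

## Appendix A: Useful Lemmas

We first recall a standard consequence of the Poisson limit for extremes in the Gumbel domain of attraction (Resnick, 1987).

**Theorem A.1.** *Let $Q_1>Q_2>\cdots$ be the order statistics of $H$ independent copies of a continuous variable with tail $\Pr[Q>u]\sim cu^{-1/2}e^{-u/b}$. Then $Q_1/\log H\to b$ in probability, and $((Q_1-Q_2)/b,\,(Q_2-Q_3)/b)$ converges in distribution to a pair of independent exponentials with means $1$ and $1/2$.*

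For the rest of this appendix, fix a convex dataset and an activation from Theorem 4.1. The activation is odd and bounded, with limit $\phi_\infty$ at $+\infty$, and $\phi'(0)=1$, $\phi'''(0)<0$. On $(0,\infty)$ we have $\phi''<0$, and $u\phi'''(u)/\phi''(u)$ has negative derivative. Indeed, this ratio is $2u/\sinh2u-2u\tanh u$ for tanh, and $1-(\gamma+2)u^2/(1+u^2)$ for $\phi_\gamma$.

Regard $x$ and $y$ as vectors in $\mathbb R^m$, apply functions entrywise, and put $\Phi(w)=\phi(wx)$. As $w\to\infty$,
$$\Phi'(w)=\omega(w)(v+o(1)).\tag{1}$$
Here $\omega(w)=e^{-2x_1w}$ and $v=(4x_1,0,\dots,0)$ for tanh, while $\omega(w)=w^{-\gamma}$ and $v=x^{1-\gamma}$ for $\phi_\gamma$.

Let $P$ project orthogonally onto $x^\perp$, and $\Pi$ onto $\mathrm{span}(x,\mathbf 1)$. Put $e^*=y-\Pi y$ and $L_{\rm lin}=\frac12\|Py\|^2$, and note that $L_{\rm aff}=\frac12\|e^*\|^2$. Call a vector *convex* if it equals $h(x)$ for a convex function $h$. The next lemma uses classical arguments for Chebyshev systems.

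**Lemma A.2.** *Let $w>0$.*

*(a) If $z$ is $\mathbf 1$, $-x^3$ or $\Phi(w)$, then $\langle Py,z\rangle>0$ and $\langle P\mathbf 1,z\rangle>0$.*

*(b) $\langle e^*,h(x)\rangle>0$ for every strictly convex $h$, and $\langle e^*,v\rangle>0$.*

*(c) The vectors $x,\Phi(w),\Phi'(w)$ are linearly independent, and no nonzero convex vector is orthogonal to all three.*

*Proof.* (a) In each case $z_i/x_i$ is strictly decreasing. Apply the following identity, and the same one with $\mathbf 1$ in place of $y$:
$$\langle Py,z\rangle=\frac1{2\|x\|^2}\sum_{i,k}x_i^2x_k^2\Big(\frac{y_i}{x_i}-\frac{y_k}{x_k}\Big)\Big(\frac{z_i}{x_i}-\frac{z_k}{x_k}\Big).$$

For the other parts, let $e\ne0$ be convex and orthogonal to $x$ and to one of these $z$. Ignoring zeros, $e$ changes sign at least twice, because otherwise a combination of $x$ and $z$ would match its signs. By convexity its sign pattern is $+,-,+$ and its first entry is positive. Choose two points, distinct from the inputs, that separate these three blocks.

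(b) Take $e=e^*$. Subtracting from $h$ its chord through the two points leaves a function with the signs of $e^*$. This proves the first claim, and the second for $\phi_\gamma$. For tanh, use $e^*_1>0$.

(c) A nontrivial combination $Au+B\phi(u)+Cu\phi'(u)$ has at most two positive zeros, counted with multiplicity. Otherwise, since it also vanishes at $0$, its second derivative $(B+2C)\phi''+Cu\phi'''$ would have two. This forces $C=B=0$, and then $A=0$. Linear independence follows. Now suppose that $e$ is also orthogonal to $\Phi(w)$. Take a combination that vanishes at $w$ times each of the two separating points. It changes sign exactly there, so its values on $wx$ are not orthogonal to $e$. ∎

Define $s_1,s_2,\alpha,\mu_1,\mu_2,\kappa$ by
$$y-Py=\sinh(2s_1)x,\qquad \Pi y=\sinh(2s_2)x+\alpha\phi_\infty\mathbf 1,$$
$$\mu_1=\tfrac{\phi'''(0)}6\langle Py,x^3\rangle,\qquad \mu_2=\tfrac{\phi'''(0)}6\langle e^*,x^3\rangle,\qquad \kappa=\alpha\langle e^*,v\rangle .$$
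Pairing the second equation with $P\mathbf 1$ and with $x$, and using Lemma A.2, gives
$$\alpha>0,\qquad s_2<s_1,\qquad \mu_1>0>\mu_2,\qquad \kappa>0.\tag{2}$$

The next system will describe one large unit together with the linear function computed by all the others.

**Lemma A.3.** *Put $\bar e=y-\sinh(2s)x-a\Phi(w)$ and $\bar L=\frac12\|\bar e\|^2$. Consider a solution of*
$$\dot a=\langle\bar e,\Phi(w)\rangle,\qquad \dot w=a\langle\bar e,\Phi'(w)\rangle,\qquad \dot s=\langle\bar e,x\rangle\tag{3}$$
*that starts with $w>0$ and $\bar L<L_{\rm lin}$. Along some sequence of times, $w\to\infty$ and $(a,s)\to(\alpha,s_2)$.*

*Proof.* We have $-\dot{\bar L}=G^2$, where $G=(\dot a^2+\dot w^2+2\cosh(2s)\dot s^2)^{1/2}$. So $\bar e$ is bounded and the solution is global. Since $\|Py-aP\Phi(w)\|\le\sqrt{2\bar L(0)}<\|Py\|$, the norm $\|aP\Phi(w)\|$ stays between two positive constants, and $a\langle Py,\Phi(w)\rangle>0$. Hence $w>0$ and $a\ge c>0$ throughout. Whenever $a,w>0$, the vector $\bar e$ is strictly convex, so $G>0$ by Lemma A.2(c).

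Let $L_w$ be the minimum of $\bar L$ over $(a,s)$ for fixed $w>0$. The minimizing coefficient $a_w$ is positive by Lemma A.2(a). If $e_w$ is the corresponding residual, then
$$\frac{dL_w}{dw}=-a_w\langle e_w,\Phi'(w)\rangle .$$
This never vanishes, by Lemma A.2(c). It is negative for large $w$, by (1), Lemma A.2(b) and $e_w\to e^*$. Thus $L_w$ decreases strictly from a limit $L_{0+}$.

We claim that $a$ is bounded. The projection of $\bar e$ onto $\mathrm{span}(x,\Phi(w))$ has norm $\sqrt{2(\bar L-L_w)}$. This norm is at most $CaG$, because $\|P\Phi(w)\|\ge c/a$. While $\bar L>L_{0+}$, it follows that
$$\frac d{dt}\log a\le\frac{G^2}{aG}\le\frac{-C\dot{\bar L}}{\sqrt{\bar L-L_{0+}}},$$
and the right side has a finite integral. If $\bar L$ falls below $L_{0+}$, then $L_w\le\bar L$ keeps $w$ away from zero. Then $\|P\Phi(w)\|$ is bounded below, which again bounds $a$.

Consequently $s$ is bounded and $w$ stays away from zero. Choose times along which $G\to0$. As $G$ has no zero with $a,w>0$, we have $w\to\infty$ along them. Then $\Pi\bar e\to0$, which gives $(a,s)\to(\alpha,s_2)$. ∎

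## Appendix B: Proofs

### B.1 Proofs from Section 4

Write $\ell=\log H$. Constants depend only on the data and on $\phi$, unless a subscript says otherwise. Terms $o(1)$ tend to zero as $H\to\infty$ with all other parameters fixed, uniformly over the units and times in question.

Let $z_j=(a_j,w_j)$, $f=\sum_ja_j\Phi(w_j)$ and $e=y-f$. The flow is
$$\dot a_j=\langle e,\Phi(w_j)\rangle,\qquad \dot w_j=a_j\langle e,\Phi'(w_j)\rangle .$$
It gives $\dot e=-\Theta e$, where $\Theta=\sum_j\Theta_j$ and $\Theta_j=\Phi(w_j)\Phi(w_j)^\top+a_j^2\Phi'(w_j)\Phi'(w_j)^\top$. Put
$$\lambda=\langle e,x\rangle,\qquad \mu=\tfrac{\phi'''(0)}6\langle e,x^3\rangle,\qquad s(t)=\int_0^t\lambda,$$
$$J(a,w)=(w,a),\qquad V(a,w)=(w^3,3aw^2),\qquad R_s=\exp(sJ).$$
By Taylor expansion, every unit obeys
$$\dot z=\lambda Jz+\mu V(z)+O(\|e\|\,|z|^5).\tag{4}$$
The quadratic forms $p_\pm(a,w)=\sqrt3w^2\pm3aw$ satisfy
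$$\nabla p_\pm\cdot(\pm V)=p_\pm^2,\qquad \nabla|z|^2\cdot(\pm V)=\pm8aw^3\le\tfrac12p_\pm^2,\qquad \nabla(3a^2-w^2)\cdot V=0.\tag{5}$$

**The initialization.** The vectors $g_j=\sqrt H\,z_j(0)$ are standard Gaussian. The form $g\mapsto p_+(R_{s_1}g)$ has eigenvalues $\sigma>0>-\sigma'$. So the score $Q_j=p_+(R_{s_1}g_j)$ is distributed as $\sigma N_1^2-\sigma'N_2^2$, with $N_1,N_2$ independent standard normals. Conditioning on $N_2$ shows that Theorem A.1 applies with $b=2\sigma$. Number the units by decreasing score and put
$$E_1=\frac{Q_1-Q_2}{2\sigma},\qquad E_2=\frac{Q_2-Q_3}{2\sigma}.$$

Fix $\delta>0$. We work on the event that $E_1,E_2\in[\delta,1/\delta]$ and that the following high-probability statements hold:

- $Q_1=(2\sigma+o(1))\ell$ and $\max_j|g_j|^2\le(2+o(1))\ell$;
- $\sum_jz_j(0)z_j(0)^\top=I+O(H^{-1/3})$ and $\sum_j|z_j(0)|^4=O(1/H)$;
- at most $H\exp(-\sqrt\ell/4)$ units have $|g_j|^2>\sqrt\ell$.

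The limiting probability of this event tends to one as $\delta\to0$. On it $f(0)=o(1)$, so $e$ and $f$ are bounded for all time. The rest of the argument is deterministic. Call a unit *quiet* when $|z_j|^2\le\ell^4/H$.

**Lemma B.1.** *Suppose that $|s|\le S$ on $[t',t]$, and that $\Delta=|z(t')|^2\int_{t'}^t\|e\|$ is small enough in terms of $S$. Then*
$$z(t)=R_{s(t)-s(t')}z(t')+O_S(\Delta|z(t')|).$$

*Proof.* We have $|\phi(u)-u|\le C|u|^3$ and $|\phi'(u)-1|\le Cu^2$. Hence $\hat z=R_{s(t')-s}z$ satisfies $|\dot{\hat z}|\le C_S\|e\||\hat z|^3$. Integrate. ∎

**Lemma B.2.** *Suppose that $\int_0^t\|e\|\le H\ell^{-3/4}$, that $|a_1|,|a_2|\le A$ on $[0,t]$, and that all units $j\ge3$ are quiet on $[0,t]$. Then, on $[0,t]$, we have $s=O_A(1)$ and*
$$\sum_{j\ge3}a_j\Phi(w_j)=\sinh(2s)x+o(1),\quad \sum_{j\ge3}\Theta_j=2\cosh(2s)xx^\top+o(1),\quad \sum_{j\ge3}|z_j|^4=O_A(1/H).$$

*Proof.* Work first up to the time when $|s|$ reaches a constant $S$. By Lemma B.1, units with $|g_j|^2\le\sqrt\ell$ satisfy $z_j=R_sz_j(0)+o(|z_j(0)|)$. The other quiet units are so few that they contribute $o(1)$ to $\sum|z_j|^2$ and to $H\sum|z_j|^4$. Thus $\sum_{j\ge3}z_jz_j^\top=R_{2s}+o(1)$, and the three estimates follow. Since $f$ is bounded, the first gives $|\sinh2s|\le C(1+A)$. So a large enough $S$ is never reached. ∎

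**Lemma B.3.** *Fix $\bar\mu\ne0$, $\bar s$ and $K\ge1$, on which the constants may depend. Let $p$ be $p_+$ or $p_-$ according to the sign of $\bar\mu$, and put $\tilde z=R_{\bar s-s}z$. Suppose that $|\mu-\bar\mu|+|s-\bar s|+|z|\le\epsilon$ on a time interval, with $\epsilon$ small, and that $0<|\tilde z|^2\le Kp(\tilde z)$ at its start. Then this inequality persists, and*
$$\frac d{dt}\frac1{p(\tilde z)}=-|\bar\mu|+O(\epsilon).$$
*If $|z|$ goes from $\rho/2$ to $\rho$ within the interval, the loss falls by at least $c\rho^4$.*

*Proof.* By (4), $\dot{\tilde z}=\bar\mu V(\tilde z)+O(\epsilon|\tilde z|^3)$. While $|\tilde z|^2\le Kp$, (5) gives
$$\dot p=(|\bar\mu|+O(\epsilon))p^2,\qquad \tfrac d{dt}|\tilde z|^2\le(\tfrac12|\bar\mu|+O(\epsilon))p^2 .$$
So $|\tilde z|^2-Kp$ decreases, which proves the first two claims. When $|z|=\rho/2$ we have $1/p=O(\rho^{-2})$, so at most $O(\rho^{-2})$ time remains in the interval. Moving by $\rho/2$ in that time costs $\int\|\dot\theta\|^2\ge c\rho^4$, by Cauchy–Schwarz. ∎

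**Proof of Theorem 4.1.** We follow the flow through four stages. They last $O(H/\ell)$ in total, so the first hypothesis of Lemma B.2 holds throughout.

*Stage 1: the race.* Put $t_0=\ell^2$ and rescale time by $\tau=\mu_1\ell(t-t_0)/H$. Let $t_1$ be the first time at which some unit has $|z_j|^2=\ell^4/H$ or $\tau=3/(4\sigma)$. By Lemmas B.1 and B.2, $t_1>t_0$.

Since $P\Phi(w)=O(|w|^3)$ and $P\Phi'(w)=O(w^2)$,
$$Pe=Py+O\Big(\sum_j|z_j|^4\Big),\qquad \dot\lambda=-\frac{x^\top\Theta x}{\|x\|^2}\lambda+O\Big(\sum_j|z_j|^4\Big).\tag{6}$$
Lemma B.2 gives $x^\top\Theta x\ge c$. So on $[t_0,t_1]$ we have $\lambda=O(1/H)$, $e=Py+O(1/H)$ and $\mu=\mu_1+O(1/H)$.

Lemma B.1, applied to all units on $[0,t_0]$, gives $f(t_0)=\sinh(2s(t_0))x+O(H^{-1/3})$. Therefore $s(t_0)=s_1+O(H^{-1/3})$, and $s(t_1)=s_1+o(1)$.

Put $\xi_j=\sqrt{H/\ell}\,z_j$, and use primes for derivatives in $\tau$. By (4),
$$\xi_j'=V(\xi_j)+\nu(\tau)J\xi_j+o(|\xi_j|/\ell),\qquad \xi_j|_{\tau=0}=R_{s_1}g_j/\sqrt\ell+O(H^{-1/3}),$$
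where $\nu=O(1/\ell)$ is the same for all units. Write $p_j=p_+(\xi_j)$ and $Y_j=|\xi_j|^2-p_j$. By (5),
$$Y_j'\le-\tfrac12p_j^2+C(Y_j+p_j)/\ell\le CY_j/\ell+O(\ell^{-2}).$$
Hence
$$|\xi_j|^2\le p_j+C,\qquad p_j'=p_j^2+O\big((|p_j|+1)/\ell\big).\tag{7}$$

Units with $Q_j\le\sigma\ell$ therefore have $p_j=O(1)$ up to $t_1$. For the other units $p_j$ increases, and
$$\frac1{p_j(\tau)}=\frac\ell{Q_j}-\tau-\int_0^\tau\nu\,h(\xi_j)+o(1/\ell),\qquad h(\xi)=\frac{\nabla p_+(\xi)\cdot J\xi}{p_+(\xi)^2}.\tag{8}$$
By (7), $h$ is bounded along these paths, so the integral is $O(1/\ell)$. Taking $j=1$ shows that the stage ends with a unit reaching the threshold. That unit has $1/p_j=O(\ell^{-3})$, so this happens at $\tau=1/(2\sigma)+o(1)$.

The integral in (8) is as large as the gaps that decide the race, but it is nearly the same for all leading units. Call $j$ a *contender* if $Q_j\ge Q_1-\sqrt\ell$. Since $|g_j|^2\le(2+o(1))\ell$, every contender has $g_j/\sqrt\ell=\pm\sqrt2\,\hat g+o(1)$, where $\hat g$ is the unit eigenvector for $\sigma$. By Gronwall's inequality, the paths of the contenders then agree up to sign and $o(1)$ on every compact subinterval of $[0,1/(2\sigma))$. As $h$ is even and bounded along them, their integrals in (8) agree up to $o(1/\ell)$.

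Thus at $t_1$ every contender satisfies
$$\frac1{p_j}-\frac1{p_1}=\frac\ell{Q_j}-\frac\ell{Q_1}+o(1/\ell),$$
while every other unit has $p_j\le C\sqrt\ell$. So the unit at the threshold is unit 1, and
$$p_2=(1+o(1))\frac{2\sigma\ell}{E_1},\qquad p_j\le(1+o(1))\frac{2\sigma\ell}{E_1+E_2}\quad(j\ge3).$$

For $j\ge2$ we have $|\xi_j|^2=O_\delta(\ell)$ throughout the stage. By (5), the form $3a^2-w^2$ then stays $O_\delta(1)$ along $\xi_j$. If $|\xi_j|$ is large, its direction is therefore close to $\pm(1,\sqrt3)$ or $\pm(-1,\sqrt3)$. The latter is excluded by (7), since $p_+$ vanishes there. Let $u$ be the positive multiple of $(1,\sqrt3)$ with $p_+(u)=1$. In the original scale, we have shown that for $j\ge2$
$$z_j(t_1)=\varrho\,(k_ju+o(1)),\qquad \varrho^2=\frac{2\sigma\ell^2}{E_1H},\tag{9}$$
where $k_2^2=1$ and $k_j^2\le1/(1+\delta^2)$ for $j\ge3$.

*Stage 2: the winner becomes large.* Fix a small $\rho>0$, depending only on the data and $\phi$. Continue until $|z_1|=\rho$, for a time of at most $H/\ell^3$. The other units stay quiet by Lemmas B.1 and B.2. By (6), $e=Py+O(\rho^4)$, and then $s=s_1+O(\rho^2)$ by Lemma B.2.

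By (7), Lemma B.3 applies to unit 1 with $(\bar\mu,\bar s,K)=(\mu_1,s_1,2)$. Hence $|z_1|=\rho$ at a time $t_2=t_1+O(H/\ell^4)$, and $L(t_2)\le L_{\rm lin}-c\rho^4+o(1)$. Negating a unit does not change the network, so we may assume that $w_1(t_2)>0$.

*Stage 3: the winner saturates.* Let $\epsilon>0$ be small compared with $\delta^2$, $\rho^4$ and $L_{\rm aff}-\Lambda$. Choose $W$ so that, for $w\ge W$,
$$\|\Phi(w)-\phi_\infty\mathbf 1\|+\omega(w)+\|\Phi'(w)/\omega(w)-v\|\le\epsilon .$$

On bounded time intervals after $t_2$, Lemmas B.1 and B.2 show that $(a_1,w_1,s)$ solves (3) up to an error $o(1)$. Its starting point lies in a fixed compact subset of $\{w>0,\ \bar L<L_{\rm lin}\}$. By Lemma A.3, every exact solution from that subset enters the open set
$$\{w>W,\ |a-\alpha|+|s-s_2|<\epsilon\}.$$
By compactness and continuous dependence, $(a_1,w_1,s)$ lies in this set at some time $t_3=t_2+O_\epsilon(1)$, and $w_1(t_3)=O_\epsilon(1)$.

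Put $\tilde z_j=R_{s_2-s}z_j$ and $\tilde u=R_{s_2-s_1}u$. Since $\varrho^2(t_3-t_1)=o(1)$, Lemma B.1 and (9) give
$$\tilde z_j(t_3)=\varrho\,(k_j\tilde u+o(1))\qquad(j\ge2).\tag{10}$$
On $\{|a|<w\}$, the map $R_s$ adds $s$ to $\operatorname{artanh}(a/w)$. As $s_2<s_1$, the vector $\tilde u$ has $w>0$ and $a/w<1/\sqrt3$. Hence $q:=p_-(\tilde u)>0$.

*Stage 4: waiting for the runner-up.* Put $T=1/(|\mu_2|q\varrho^2)$. Let $t_4\le t_3+2T$ be the end of the longest interval on which all of the following hold:

- $|z_2|\le\epsilon$;
- all units $j\ge3$ are quiet;
- $w_1\ge W$ and $|a_1-\alpha|+|s-s_2|\le1$.

On this interval, Lemma B.2 gives
$$f=\sinh(2s)x+a_1\phi_\infty\mathbf 1+O(\epsilon),\qquad \Theta=2\cosh(2s)xx^\top+\phi_\infty^2\mathbf 1\mathbf 1^\top+O(\epsilon).$$
So $\frac d{dt}\|\Pi e\|\le-c\|\Pi e\|+O(\epsilon)$, and $\Pi e$ remains $O(\epsilon)$. It follows that
$$e=e^*+O(\epsilon),\qquad (a_1,s,\mu)=(\alpha,s_2,\mu_2)+O(\epsilon),\qquad \dot w_1=(\kappa+O(\epsilon))\,\omega(w_1).\tag{11}$$
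In particular, the third condition does not end the interval.

Let $k_0$ be a small constant. Units with $|k_j|\le k_0$ keep size $O(\varrho)$, by Lemma B.1. For the other units $j\ge2$, (10) allows us to apply Lemma B.3 with $(\bar\mu,\bar s)=(\mu_2,s_2)$ and a fixed $K$. This gives
$$\frac1{|\mu_2|\,p_-(\tilde z_j(t))}=(1+o(1))\frac T{k_j^2}-(1+O(\epsilon))(t-t_3).$$
Taking $j=2$ shows that $t_4-t_3\le(1+O(\epsilon))T$. For $j\ge3$ the right side is then at least $\delta^2T/2$, so these units keep size $O_\delta(\varrho)$. The interval therefore ends with $|z_2|=\epsilon$, and $t_4-t_3=(1+O(\epsilon))T$.

Let $\Omega(w)=\int_0^wdu/\omega(u)$. Integrating the last equation of (11) gives
$$\Omega(w_1(t_4))=(\kappa+O(\epsilon))T=\frac{\kappa+O(\epsilon)}{2\sigma q|\mu_2|}\cdot\frac{E_1H}{\ell^2}.\tag{12}$$

Now continue to the time $t_5$ at which $|z_2|=\rho$. On bounded time intervals the units $j\ge3$ stay quiet by Lemma B.1, and (11) holds with $\rho$ in place of $\epsilon$. Lemma B.3 then gives $t_5-t_4=O(\epsilon^{-2})$ and a fall in the loss of at least $c\rho^4$. Since $L(t_4)=L_{\rm aff}+O(\epsilon)$, we may take $\eta=c\rho^4/2$ and obtain
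$$L(t_4)>\Lambda,\qquad L(t_5)<L_{\rm aff}-\eta .$$

So the level $\Lambda$ is reached during $[t_4,t_5]$, at time $(1+o(1))H/(2\sigma\mu_1\ell)$. On this interval $w_1$ changes by $o(1)$, and all other parameters together have bounded norm. Hence $r_H(\Lambda)=w_1(t_4)+o(1)$, and (12) holds with $r_H(\Lambda)$ in place of $w_1(t_4)$.

Let $H\to\infty$, then $\epsilon\to0$, then $\delta\to0$. By Theorem A.1,
$$\frac{\ell^2}{H}\,\Omega(r_H(\Lambda))\ \Rightarrow\ \frac{\kappa}{2\sigma q|\mu_2|}\,E .$$
Finally, $\Omega(r)=(e^{2x_1r}-1)/(2x_1)$ for tanh, and $\Omega(r)=r^{1+\gamma}/(1+\gamma)$ for $\phi_\gamma$. ∎

**Proof of Theorem 4.2.** It suffices to show that after $t_5$ the loss tends to zero along a path of bounded length, on which $w_1$ changes by $o(1)$.

Put $A(t)=1+|a_1|+|a_2|$, and let $A_0$ be a large constant. Continue from $t_5$ for as long as
$$A\le A_0,\qquad w_1\ge w_1(t_5)-1,\qquad \int_{t_5}^t\|e\|\le\ell .$$
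By Lemmas B.1 and B.2, the units $j\ge3$ stay quiet.

Let $\hat e=e^*/\|e^*\|$. Since $\frac12\langle\hat e,y-f\rangle^2\le L_{\rm aff}-\eta$ and $\frac12\langle\hat e,y\rangle^2=L_{\rm aff}$, we have $\langle\hat e,f\rangle\ge c$. As $\hat e$ is orthogonal to $x$ and $\mathbf 1$, all units other than unit 2 together contribute $o(1)$ to this inner product. Thus
$$a_2\langle\hat e,\Phi(w_2)\rangle\ge c.\tag{13}$$
For $m=3$, the vectors $x,\mathbf 1,\hat e$ form a basis. So (13) implies
$$\|e\|\le CA\big(|\langle e,x\rangle|+|\langle e,\mathbf 1\rangle|+|\langle e,\Phi(w_2)\rangle|\big).$$
By Lemma B.2,
$$\Theta\succeq2xx^\top+\phi_\infty^2\mathbf 1\mathbf 1^\top+\Phi(w_2)\Phi(w_2)^\top-o(1)I .$$
Therefore $G:=\|\dot\theta\|=\sqrt{e^\top\Theta e}\ge c\|e\|/A$, with $c$ independent of $A_0$. It follows that
$$-\frac d{dt}\|e\|=\frac{G^2}{\|e\|}\ge\frac{cG}{A}\ge\frac c2\,\frac d{dt}\log A .$$
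This bounds $A$ independently of $A_0$, so we may choose $A_0$ above the bound. The same inequalities then show that $\|e\|$ decays exponentially and that $\int G$ is bounded. Also $|\dot w_1|\le CA_0\|e\|\omega(w_1)$, so $w_1$ changes by $o(1)$. None of the three conditions ever fails, and the claim follows. ∎

### B.2 Proofs from Section 5

**Proof of Theorem 5.1.** Put $R=(\log H)^{c_d}$. We write $B$ for bounds of the form $CR^k$, with $k$ depending only on $d$; its value may change between occurrences. There are finitely many occurrences, so for small $c_d$ each satisfies $e^B=H^{o(1)}$. We work in the ball of radius $2R$ about $\theta(0)$. With high probability, all spectral norms and bias norms in this ball are $O(R)$.

*Comparison with a linear network.* Replace $\phi(u)$ by $\phi'(0)u$, keeping the parameters $\theta$. The resulting network computes an affine function, whose slope and intercept we denote by $\beta(\theta)\in\mathbb R^{n+1}$. Let $F(\beta)$ be its logistic loss. Consider this network's hidden pre-activation vectors on the training inputs, and the gradients of its output with respect to them. Let $\zeta(\theta)$ be the largest $\ell_4$ norm among all these vectors. On the ball, $\beta$, its Jacobian $D\beta$, and $\zeta$ are bounded by $B$ and are $B$-Lipschitz.

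For any vectors $z$ and $u$,
$$\|\phi(z)-\phi'(0)z\|\le C\|z\|_4^2,\qquad \|(\phi'(z)-\phi'(0))\circ u\|\le C\|z\|_4\|u\|_4,$$
where $\circ$ is the entrywise product. Induction forward and then backward through the layers gives
$$\max_i|f_\theta(x_i)-\beta\cdot(x_i,1)|+\|\nabla L(\theta)-D\beta^\top\nabla F(\beta)\|\le B\zeta^2.\tag{14}$$

Let $t^*$ be the first time at which the distance reaches $R$ or $\zeta\ge H^{-1/5}$. Before $t^*$,
$$\dot\theta=-D\beta^\top\nabla F+O(BH^{-2/5}).\tag{15}$$
No affine function has positive margin on every point, so (14) also gives the claim about margins before $t^*$. It remains to show that $t^*$ is finite and that $\zeta(\theta(t^*))<H^{-1/5}$.

*Bounding the time and the motion.* Differentiating $F$ along the partly separating function gives $\|\nabla F(\beta)\|\ge ce^{-C\|\beta\|}\ge e^{-B}$. Let $g$ be the gradient of the linear network's output with respect to its first pre-activation. The first-layer parameters alone give $\|D\beta^\top\nabla F\|\ge\|g\|\|\nabla F\|$. So, whenever $\|g\|\ge1/B$, (15) implies
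$$-\dot F\ge\|\nabla F\|^2/B.\tag{16}$$

At initialization, with high probability, $\beta=o(1)$ and $\|g\|\ge c$. For a short constant time, $\|g\|$ and $\|\nabla F\|$ stay above constants, so $F$ falls below $\log2-c$, unless $t^*$ comes first. The labels are balanced, so constant predictors have loss at least $\log2$. Hence $F\le\log2-c$ forces the slope $W_1^\top g$, where $W_1$ is the first weight matrix, to have norm at least $c'$. This gives $\|g\|\ge1/B$. Thus (16) holds up to $t^*$, and $t^*\le e^B$.

Let $F_*$ be the minimum of $F$ over a ball of radius $B$ containing all values of $\beta$. By convexity, $F-F_*\le B\|\nabla F\|$. Combined with the lower bound on the gradient, this gives $\|\nabla F\|\ge(F-F_*+e^{-B})/B$. By (16),
$$\int_0^{t^*}\|\nabla F\|\,dt\le B\int_0^{t^*}\frac{-\dot F\,dt}{F-F_*+e^{-B}}\le B.\tag{17}$$

*The units stay small.* Put $h=H^{-1/4}$, and fix an $h$-net of the unit ball of $\mathbb R^{n+1}$ with at most $(3/h)^{n+1}$ points. Consider all sequences
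$$\vartheta_0=\theta(0),\qquad \vartheta_{k+1}=\vartheta_k-h\,D\beta(\vartheta_k)^\top v_k$$
with at most $B/h$ steps and each $v_k$ in the net. There are at most $\exp(H^{1/3})$ of them.

Orthogonal changes of basis in the hidden layers preserve $\beta$, the Euclidean metric and the law of $\theta(0)$. So, for fixed $(v_k)$, each vector in the definition of $\zeta(\vartheta_k)$ has a rotation-invariant law. By concentration on the sphere, a uniform unit vector has $\ell_4$ norm at most $CH^{-1/4}$, except with probability $e^{-\sqrt H}$. A union bound shows that, with high probability, every such $\vartheta_k$ in our ball has $\zeta(\vartheta_k)\le BH^{-1/4}$.

Cut $[0,t^*]$ into intervals $I_k$ with $\int_{I_k}\|\nabla F\|=h$, the last integral possibly smaller. By (17) there are at most $B/h$ of them. Choose $v_k$ within $h$ of $h^{-1}\int_{I_k}\nabla F$. By (15), each step multiplies the error between $\vartheta_k$ and the flow by at most $1+Bh$, and adds at most $Bh^2+BH^{-2/5}|I_k|$. The final error is therefore at most
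$$e^B(h+t^*H^{-2/5})=H^{-1/4+o(1)}.$$
Hence $\zeta(\theta(t^*))\le H^{-1/4+o(1)}<H^{-1/5}$, as required. ∎

### B.3 Proofs from Section 6

**Proof of Proposition 6.1.** The span of $\{\Phi(w):w\in\mathbb R\}$ contains $x=\Phi'(0)$, $\Phi(1)$ and $\Phi'(1)$, so it is $\mathbb R^3$ by Lemma A.2(c). Fix three input weights whose vectors $\Phi(w)$ form a basis. Give these weights to any three units, and solve for their output weights so that the network fits the data. The remaining units have total output $o(1)$, so these changes are bounded. This proves the first part.

For the second part, consider the limit of the flow in Theorem 4.2. We may assume that $w_2>0$. Strict concavity and Lemma A.2(b) give $\langle\hat e,\Phi(w_2)\rangle<0$, so $a_2<0$ by (13). Since the loss is zero,
$$y=\sinh(2s)x+a_1\phi_\infty\mathbf 1+a_2\Phi(w_2)+o(1).$$
Pairing this with $P\mathbf 1$ and using Lemma A.2(a) gives $a_1\ge\alpha-o(1)$. Therefore
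$$f'(0)=\sum_ja_jw_j=a_1w_1+O(1)\ge(\alpha-o(1))\,r_H(0).\qquad∎$$
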